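\documentclass[10pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Rc}{\mathcal R}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sat}{sat}
\title[Global emergence tracking]{A feasibility condition for global emergence tracking by bounded aquatic control in an age-structured mosquito model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract.} We study a non-autonomous, age-structured logistic model of aquatic, female and male mosquitoes, with a bounded control acting on the aquatic stage. Bargo and Simporé stated a global tracking theorem for small emergence references. We show that their target profile is in general unreachable and identify the correct one. We then prove global exponential tracking of all three compartments, in the logarithmic distance, by a switching feedback that measures only the emergence. The vital rates satisfy regularity assumptions, and fertility does not vanish at any male density. The reference is bounded and has a bounded logarithmic derivative. It may have any size if the density-dependent aquatic mortality is independent of age, and must be small otherwise. The control range must contain, with a margin, the feedforward inputs of the reference and of its scaled-down copies, and the maximal control must eliminate the population. For periodic data, the first condition is, up to the margin, necessary for tracking all these references.

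\section{\bf Introduction}
Malaria is transmitted by adult mosquitoes, but larvicides, drainage and larvivorous fish act before emergence. It is therefore natural to ask whether a limited effort on the aquatic stage can impose a prescribed emergence, and with it a prescribed adult population.

For a single age-structured population, global stabilization by bounded dilution is due to Karafyllis and Krstic \cite{KK}, and trajectory tracking to Schmidt, Karafyllis and Krstic \cite{SKK}. Self-competition was added in \cite{KSS,KS}. For two species, \cite{V1,V2} estimate regions of attraction under positive controls, and \cite{KTK} gives conditions for the global stability of a chemostat with substrate dynamics. In these works the input acts equally on the whole life cycle of a species. A larvicide acts on one part of the cycle, so it changes the structure of the population as well as its size.

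The closest work is that of Bargo and Simporé \cite{BS} (see also \cite{BS2}), whose model we use. Their Theorems 4.1 and 4.3 concern stabilization, under a condition on the age profile or on the kernels. Their Theorem 4.4 states that a feedforward term plus a logarithmic feedback drives the aquatic density exponentially to $I^*(a)y_d(t)/y^*$, provided the reference $y_d$ lies below a fixed cap. Here $I^*$ is a steady state and $y^*$ its emergence. The proofs use a reduction \cite[Lemma 3.2]{BS} in which the three compartments share one amplitude and the profiles evolve independently of the control. The model does not have this property, and Example \ref{ex1} shows that in general no control achieves the stated estimate.

This work treats the full nonlinear system, under hypotheses (H1)--(H3) below, and uses no result of \cite{BS}. References are bounded and have a bounded logarithmic derivative. They need to be small only when the density-dependent aquatic mortality varies with age, and in that case some restriction is unavoidable (Example \ref{ex3}). We obtain the following.
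\begin{itemize}
\item Each reference determines exactly one target trajectory and one feedforward input (Proposition \ref{lift}).
\item Suppose that the feedforward inputs of $\theta y_d$, $0<\theta\le1$, lie uniformly inside the control range, and that the maximal control eliminates the population. Then an output feedback with at most three switchings gives an estimate of the form stated in \cite{BS}, for all three compartments (Theorem \ref{track}). The profile and kernel conditions of \cite{BS} are not needed.
\item For periodic data, $\theta y_d$ cannot be tracked unless its feedforward input lies in the closed control range (Theorem \ref{nec}).
\end{itemize}

The key step is to show that the past emergence determines the whole state, with exponentially fading memory and without any smallness of the logistic terms. We use several known ideas: factoring out an age-independent mortality \cite{BI}, weak ergodicity and Doeblin's argument \cite{In,BCG}, high-gain control of minimum-phase systems \cite{ByI}, slow motion along a path of targets \cite{CT}, and switching between local and global controllers \cite{Pr}. The logarithmic feedback comes from \cite{KK,SKK,BS}.

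{\bf Section \ref{s2}} describes the model and {\bf Section \ref{s3}} develops the tools. The main results are stated in {\bf Section \ref{s4}}. {\bf Section \ref{s5}} treats well-posedness and {\bf Section \ref{s6}} proves the main results. {\bf Section \ref{s7}} tests the hypotheses on examples, and {\bf Section \ref{s8}} concludes.

\section{\bf Problem setting}\label{s2}
Let $I$, $F$ and $M$ be the densities of aquatic individuals, adult females and adult males of age $a\in(0,A)$. The model of \cite{BS} is
\begin{equation}\label{model}
\begin{cases}
\partial_tI+\partial_aI+\mu(a,p(t))I=\bigl(\Gamma(t)-c(t)p(t)-P(t)\bigr)I,\\
\partial_tF+\partial_aF+\mu_F(a)F=-\gamma(t)N_F(t)F,\\
\partial_tM+\partial_aM+\mu_M(a)M=-\gamma(t)N_M(t)M,\\
I(0,t)=b(t):=\int_0^A\beta(a,m(t))F(a,t)\,da,\\
F(0,t)=r\,y(t),\qquad M(0,t)=(1-r)\,y(t),
\end{cases}
\end{equation}
where $c=\Gamma\gamma/K$ and
\[
y=\int_0^AwI\,da,\quad p=\int_0^AI\,da,\quad N_F=\int_0^AF\,da,\quad N_M=\int_0^AM\,da,\quad m=\int_0^A\lambda M\,da.
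\]
Here $\Gamma$ is a growth rate, $\gamma$ a competition parameter, $K$ a carrying capacity and $r\in(0,1)$ the sex ratio. The functions $\beta$ and $\lambda$ are the female and male fertilities, and $w$ is the emergence rate. The measured output is the emergence $y$. The control $P$ is \emph{admissible} if it takes its values in a given interval $[P_{\min},P_{\max}]$. We assume throughout:
\begin{itemize}
\item[\bf(H1)] $\Gamma,\gamma,K$ are bounded and continuous on $\R$, with $\Gamma,\gamma\ge0$ and $\inf K>0$.
\item[\bf(H2)] $\mu(a,p)=\mu_I(a)+\nu(p)+\chi(a,p)$. The rates $\mu_I,\mu_F,\mu_M\ge0$ are locally integrable on $[0,A)$. The function $\nu\ge0$ is locally Lipschitz, and $\chi\ge0$ is bounded, Borel and $\ell$-Lipschitz in $p$. Both vanish at $p=0$.
\item[\bf(H3)] $w,\lambda,\beta$ are bounded, Borel and nonnegative. The rate $w$ has bounded variation and $\int_0^Aw>0$. The fertility $\beta$ is Lipschitz in $m$, uniformly in $a$, and $\int_0^A\beta(a,m)\,da>0$ for every $m\ge0$.
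\end{itemize}
We take $\ell=0$ when $\chi=0$. Data given for $t\ge0$ may be extended by constants to $t<0$. Compared with \cite{BS}, we have added the conditions on the dependence on $p$ and $m$, and on the variation of $w$. The logistic terms may be arbitrarily large.

Set $\pi_j(a)=\exp(-\int_0^a\mu_j)$, $k=w\pi_I$, $r_F=r$, $r_M=1-r$, and
\[
x=(x_I,x_F,x_M)=(I/\pi_I,\,F/\pi_F,\,M/\pi_M),\qquad\text{so that}\quad y=\int_0^Akx_I\,da.
\]
A \emph{state} is a triple $x$ of Borel functions on $[0,A]$ with $0<\inf x\le\sup x<\infty$, the bounds being taken over all components and ages. We use the distance
\[
d(x,\bar x)=\max_j\sup_a\bigl|\ln\bigl(x_j(a)/\bar x_j(a)\bigr)\bigr|.
\]
This is the logarithmic distance of \cite{BS}, applied to the three compartments. The word \emph{global} refers to all states.

Put $u_I=P-\Gamma+cp+\nu(p)$, and $u_j=\gamma N_j$ for $j=F,M$. Controls are measurable and locally bounded. A solution starting at time $s$ is defined along characteristics: for $a<t-s$,
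\begin{equation}\label{char}
x_I(a,t)=b(t-a)\,e^{-\int_{t-a}^tu_I-Z(a,t)},\qquad x_j(a,t)=r_j\,y(t-a)\,e^{-\int_{t-a}^tu_j}\quad(j=F,M),
\end{equation}
where $Z(a,t)=\int_{t-a}^t\chi(a-t+\tau,p(\tau))\,d\tau$. For $a\ge t-s$, the boundary value is replaced by $x_j(a-t+s,s)$ and the integrals start at $s$. The \emph{linear model} is \eqref{model} with $\gamma=\nu=\chi=0$ and fertility $\beta(a,0)$.

\section{\bf Preliminary}\label{s3}
We write $f\asymp g$ when $C^{-1}g\le f\le Cg$. Kernels are extended by zero. We use the well-posedness result, Proposition \ref{wp}, whose proof is independent of this section. It shows in particular that, for almost every $t$,
\begin{equation}\label{out}
\frac{y'}{y}=\Gamma-P+D(t,x(t)),\qquad D(t,x)=\frac1y\Bigl(\int_{[0,A]}x_I\,dk-\int_0^Ak\,\chi(a,p)\,x_I\,da\Bigr)-c(t)p-\nu(p).
\end{equation}
The finite measure $dk$ includes the jumps of $k$ at $0$ and $A$.

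\subsection{Steady states}
In this subsection only, let $\chi=0$ and let $\gamma$ be constant. For a level $y\ge0$, define successively $\zeta_F,\zeta_M\ge0$, $m$, $\rho$ and $\zeta_I\in\R$ by
\begin{equation}\label{steady}
\begin{gathered}
\zeta_j=\gamma r_jy\int_0^A\pi_je^{-\zeta_ja}da\quad(j=F,M),\qquad m=r_My\int_0^A\lambda\pi_Me^{-\zeta_Ma}da,\\
\rho=r\int_0^A\beta(a,m)\pi_Fe^{-\zeta_Fa}da,\qquad \rho\int_0^Ake^{-\zeta_Ia}da=1.
\end{gathered}
\end{equation}
By monotonicity, each equation has exactly one solution. For $y>0$, the state
$y\,(\rho e^{-\zeta_Ia},r_Fe^{-\zeta_Fa},r_Me^{-\zeta_Ma})$ has emergence $y$. It is stationary under the control
\begin{equation}\label{Phi}
\Phi(t,y)=\Gamma(t)+\zeta_I(y)-c(t)n(y)-\nu(n(y)),\qquad n(y)=y\rho(y)\int_0^A\pi_Ie^{-\zeta_I(y)a}da.
\end{equation}
We call it the steady state of level $y$.

\subsection{The emergence determines the state}
\begin{lemma}\label{ren}
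Let $B,Q>0$, and let $g\ge0$ be bounded and supported in $[0,B]$, with $\int g>0$. Write $\osc_tv=\sup_{[t-B,t]}v-\inf_{[t-B,t]}v$. There are $T,C,\sigma>0$, depending only on $B,Q,g$, such that the following holds for continuous functions on $[s-B,s']$.

{\rm(a)} If $V\ge0$ and $(g*V)(t)\le V(t)\le Q\int_{t-B}^tV$ on $[s,s']$, then $\sup_{[t-B,t]}V\le C\inf_{[t-B,t]}V$ for $t\in[s+T,s']$.

{\rm(b)} Let $0\le q\le Q$ and let $h$ be bounded, both measurable. Suppose that on $[s,s']$ either
\begin{equation}\label{r1}
v(t)=\int_0^Bq(t,a)v(t-a)\,da+h(t),\qquad q(t,\cdot)\ge g,\quad\int_0^Bq(t,a)\,da=1,
\end{equation}
or $v$ is absolutely continuous and
\begin{equation}\label{r2}
v'(t)=\int_0^Bq(t,a)\bigl(v(t-a)-v(t)\bigr)da+h(t).
\end{equation}
Then $\osc_tv\le C\bigl(e^{-\sigma(t-s)}\osc_sv+[h]_t\bigr)$, where $[h]_t=\sup_{s\le\tau\le t}e^{-\sigma(t-\tau)}|h(\tau)|$.
\end{lemma}
The proof is given in Appendix \ref{app}. Estimates of this form remain true when $\sigma$ is decreased.

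A state with emergence $y$ is called \emph{$R$-regular} if $y\le R$ and $e^{-R}y\le x_j(a)\le e^Ry$ for all $j$ and $a$.

\begin{lemma}\label{reg}
For every $R_0$ there are $T_0$ and $R$, independent of the control and of the initial state, with the following property. If a solution on $[s,s']$ satisfies $y\le R_0$, and $|\ln y(t)-\ln y(t')|\le R_0$ whenever $|t-t'|\le A$, then it is $R$-regular on $[s+T_0,s']$.
\end{lemma}
\begin{proof}
By \eqref{char}, $x_F,x_M\le R_0$ for $t>s+A$, so $u_F,u_M,m\le C$. Hence $x_F,x_M\asymp y(t)$ for $t>s+2A$, and (H3) gives $b\asymp y$. Put $V(t)=y(t)\exp\int_s^tu_I$. For $t>s+3A$,
\[
\frac{x_I(a,t)}{y(t)}=\frac{b(t-a)}{y(t-a)}\,e^{-Z(a,t)}\,\frac{V(t-a)}{V(t)}\asymp\frac{V(t-a)}{V(t)}.
\]
Integration against $k$ gives $V\asymp k*V$. By Lemma \ref{ren}(a), $V(t-a)\asymp V(t)$ after a fixed time.
\end{proof}

We shall compare logarithms of integrals through the identity
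\begin{equation}\label{log}
\ln\frac{\int gf}{\int g\bar f}=\int q\ln\frac f{\bar f},\qquad q=\int_0^1\frac{g\,f^\tau\bar f^{1-\tau}}{\int g\,f^\tau\bar f^{1-\tau}}\,d\tau,
\end{equation}
obtained by differentiating $\tau\mapsto\ln\int gf^\tau\bar f^{1-\tau}$. Here $g\ge0$, $\int g>0$, and $q$ is a probability density. If $f$ and $\bar f$ are components of $R$-regular states, then $e^{-2R}g\le q\int g\le e^{2R}g$.

\begin{proposition}\label{fade}
For every $R$ there are $C,\sigma,\varepsilon(R)>0$ with the following property. Let $x,\bar x$ be solutions, with arbitrary controls, that are $R$-regular on $[s,s']$ and satisfy $\ell\max(y,\bar y)\le\varepsilon(R)$ there. Put $z=\ln(y/\bar y)$ and $d(t)=d(x(t),\bar x(t))$. Then on $[s,s']$
\begin{equation}\label{fm}
[d]_t\le C\bigl(e^{-\sigma(t-s)}d(s)+[z]_t\bigr),\qquad|D(t,x(t))-D(t,\bar x(t))|\le C\,d(t).
\end{equation}
If instead $\bar x$ solves the linear model, and $D(t,\bar x)$ is computed in that model, then \eqref{fm} holds with $C\sup_{[s,s']}y$ added to both right-hand sides.
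\end{proposition}
\begin{proof}
Let $\varphi_j=\ln(x_j/\bar x_j)$. For $t>s$, set $f_j(t)=\varphi_j(0,t)$ and $v_j(t)=\int_s^t(u_j-\bar u_j)$. For $t\in[s-A,s]$, set $f_j(t)=\varphi_j(s-t,s)$ and $v_j(t)=0$. By \eqref{char},
\begin{equation}\label{phi}
\varphi_j(a,t)=f_j(t-a)+v_j(t-a)-v_j(t)-\Delta_j(a,t),
\end{equation}
with $\Delta_F=\Delta_M=0$ and $\Delta_I=Z-\bar Z$. Let $\sigma$ be a rate valid in both applications of Lemma \ref{ren}(b) below, where $B=A$. Put $E(t)=e^{-\sigma(t-s)}d(s)+[z]_t$. Since $e^{\sigma t}E(t)$ is nondecreasing, $[E]_t=E(t)$.

\emph{Step 1: adults.} For $j=F,M$ we have $f_j=z$ after time $s$, so $|f_j|\le CE(t)$ on $[t-A,t]$. Moreover,
\[
v_j'=\gamma\int_0^A\pi_j(x_j-\bar x_j)\,da=\int_0^Aq_j\varphi_j\,da,\qquad q_j=\gamma\pi_j\int_0^1x_j^\tau\bar x_j^{1-\tau}d\tau\in[0,C].
\]
By \eqref{phi}, $v_j$ satisfies \eqref{r2} with $|h|\le CE$. As $\osc_sv_j=0$, we obtain $\osc_tv_j\le CE(t)$. Hence $\sup_a|\varphi_j|\le CE$.

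\emph{Step 2: eggs.} We have $|m-\bar m|\le C\sup_a|\varphi_M|$. The integrals $\int\beta(a,m)\pi_F\bar x_F$ and $\int\beta(a,\bar m)\pi_F\bar x_F$ are both $\asymp\bar y$, and they differ by at most $C|m-\bar m|\bar y$. Therefore, after time $s$,
\[
|f_I|=|\ln(b/\bar b)|\le\sup_a|\varphi_F|+C|m-\bar m|\le CE.
\]

\emph{Step 3: aquatic stage.} By \eqref{log}, $z(t)=\int q(t,a)\varphi_I(a,t)\,da$ with $q\asymp k$. Thus $v_I$ satisfies \eqref{r1} with
\[
h(t)=\int_0^Aq(t,a)\bigl(f_I(t-a)-\Delta_I(a,t)\bigr)da-z(t).
\]
Since $|p-\bar p|\le C\max(y,\bar y)\,d$, we have $|\Delta_I(a,t)|\le C\varepsilon(R)[d]_t$. Lemma \ref{ren}(b) and \eqref{phi} give $\sup_a|\varphi_I(a,t)|\le C(E(t)+\varepsilon(R)[d]_t)$. Together with Step 1, this yields
\[
[d]_t\le CE(t)+C\varepsilon(R)[d]_t,
\]
with $C$ independent of $\varepsilon(R)$. The choice $\varepsilon(R)=1/(2C)$ proves the first estimate. The second follows from \eqref{out}, because $|z|\le d$, $|x_I/y-\bar x_I/\bar y|\le2e^Rd$ and $|p-\bar p|\le Cd$.

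If $\bar x$ solves the linear model, then $v_F'$, $v_M'$, $\beta(\cdot,m)-\beta(\cdot,0)$ and $\Delta_I$ are $O(\sup y)$. So are the terms of $D(t,x)$ that contain $\chi$, $c$ or $\nu$. The same three steps give the last assertion.
\end{proof}

\subsection{The target trajectory}
Let $\Rc(Y,\Lambda)$ be the set of functions $\bar y:\R\to(0,Y]$ such that $\ln\bar y$ is $\Lambda$-Lipschitz. Such a function may tend to zero.

\begin{proposition}\label{lift}
For $Y,\Lambda>0$ there are $R_1,\varepsilon_1,C,\sigma>0$ with the following property. For each $\bar y\in\Rc(Y,\Lambda)$ with $\ell\sup\bar y\le\varepsilon_1$, exactly one solution $x[\bar y]$ defined on $\R$ has emergence $\bar y$. It is $R_1$-regular, and its control is
\begin{equation}\label{ff}
P[\bar y](t)=\Gamma(t)-\frac{\bar y'(t)}{\bar y(t)}+D\bigl(t,x[\bar y](t)\bigr),
\end{equation}
the last term being continuous and bounded. For two such references,
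\begin{equation}\label{lip}
d\bigl(x[\bar y_1](t),x[\bar y_2](t)\bigr)\le C\sup_{\tau\le t}e^{-\sigma(t-\tau)}\Bigl|\ln\frac{\bar y_1(\tau)}{\bar y_2(\tau)}\Bigr|.
\end{equation}
The corresponding solution $x^{\rm lin}[\bar y]$ of the linear model is also $R_1$-regular, and
\begin{equation}\label{lin}
d\bigl(x[\bar y](t),x^{\rm lin}[\bar y](t)\bigr)+\bigl|P[\bar y](t)-P^{\rm lin}[\bar y](t)\bigr|\le C\sup\bar y.
\end{equation}
\end{proposition}
\begin{proof}
Take $R_1,T_0$ from Lemma \ref{reg}, applied to both models with $R_0=\max(Y,\Lambda A)$, and let $\varepsilon_1=\varepsilon(R_1)$. Every solution on $\R$ with emergence in $\Rc(Y,\Lambda)$ is $R_1$-regular. For two such solutions, $d(s)\le2R_1+|z(s)|$ grows at most linearly as $s\to-\infty$. Letting $s\to-\infty$ in Proposition \ref{fade} gives uniqueness, \eqref{lip} and \eqref{lin}. Formula \eqref{ff} is \eqref{out}.

For existence, fix $s$. Solve the adult equations on $[s,\infty)$ with inflows $r_j\bar y$ and initial data $x_j=1$. This gives a positive continuous function $b$. Next solve
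\[
(\partial_t+\partial_a)U=-\chi(a,p)U,\quad U(0,t)=\frac{b}{\bar y}V,\quad U(\cdot,s)=1,\qquad V=\int_0^AkU\,da,\quad p=\frac{\bar y}V\int_0^A\pi_IU\,da.
\]
Since $\chi$ is bounded, the argument of Proposition \ref{wp} gives a global solution $U$, bounded above and away from zero on bounded time intervals, with $V$ locally Lipschitz. Put $x_I=\bar yU/V$. Then $x_I(0,t)=b$, $\int kx_I=\bar y$ and $\int\pi_Ix_I=p$, and \eqref{char} holds with $u_I=(\ln(V/\bar y))'$. We have thus built a solution $x^{(s)}$ on $[s,\infty)$ with emergence $\bar y$. It is continuous in $(a,t)$ for $t>s+A$.

By Lemma \ref{reg} and \eqref{fm}, $d(x^{(s)}(t),x^{(s')}(t))\le Ce^{-\sigma(t-s)}$ for $s'<s$ and $t\ge s+T_0$. Hence $x^{(s)}$ converges locally uniformly as $s\to-\infty$. By \eqref{out} and \eqref{fm}, so do the controls. We may therefore pass to the limit in \eqref{char}. The limit is continuous and $R_1$-regular, so the last term of \eqref{ff} is continuous and bounded.
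\end{proof}

\section{\bf Main results}\label{s4}
Fix $Y,\Lambda>0$ and $P_{\min}<P_{\max}$. A \emph{reference} is a $C^1$ function $y_d\in\Rc(Y,\Lambda)$ such that
\begin{equation}\label{size}
\ell\,\sup y_d\le\varepsilon_*.
\end{equation}
The constant $\varepsilon_*>0$ is fixed at the start of Section \ref{s6}. It depends only on the model and on $Y,\Lambda,P_{\min},P_{\max}$. \emph{If $\chi=0$, condition \eqref{size} is void, and references of any size are allowed.}

For $0<\theta\le1$, put $x^\theta=x[\theta y_d]$ and $P_\theta=P[\theta y_d]$. Put also $x^0=x^{\rm lin}[y_d]$ and $P_0=P^{\rm lin}[y_d]$. The linear model is invariant under scaling, so \eqref{lin} gives
\begin{equation}\label{small}
d\bigl(x^\theta(t),\theta x^0(t)\bigr)+|P_\theta(t)-P_0(t)|\le C\theta\sup y_d.
\end{equation}
The target is $(I_d,F_d,M_d)=(\pi_Ix_I^1,\pi_Fx_F^1,\pi_Mx_M^1)$. We use two assumptions on the control range.
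\begin{itemize}
\item[\bf(A1)] There is $\delta>0$ such that $P_{\min}+2\delta\le P_\theta(t)\le P_{\max}-2\delta$ for all $\theta\in(0,1]$ and $t\ge0$.
\item[\bf(A2)] For every $R$, the solutions with $P\equiv P_{\max}$, initial time $s\in[0,R]$ and $\sup x(s)\le R$ satisfy $\sup x(t)\to0$ uniformly as $t\to\infty$.
\end{itemize}
By \eqref{small}, the bounds in (A1) extend to $\theta=0$. If $\beta(a,m)\le\beta(a,0)$, in particular if $\beta$ does not depend on $m$, then (A2) follows from (A1). In general, (A2) holds when $P_{\max}$ is large enough. Both facts are proved in Lemma \ref{knock}.

We begin with steady states, for which (A1) is explicit. As usual, $\mathcal K_\infty$ is the set of increasing homeomorphisms of $[0,\infty)$.

\begin{theorem}\label{stab}
Assume {\rm(H1)--(H3)}, with $\chi=0$ and $\gamma$ constant. Let $x^*$ be the steady state of any level $y^*>0$. Suppose that {\rm(A2)} holds and that $\Phi$ maps $[0,\infty)\times[0,y^*]$ into a compact subset of $(P_{\min},P_{\max})$. Then there are $\sigma>0$, $\kappa\in\mathcal K_\infty$ and an admissible feedback measuring only $y$ such that, for every initial state,
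\[
d(x(t),x^*)\le e^{-\sigma t}\kappa\bigl(d(x(0),x^*)\bigr),\qquad t\ge0.
\]
If $\beta=\beta(a)$ is nonincreasing and $\nu$ is nondecreasing, the two conditions on the control range reduce to
\begin{equation}\label{expl}
P_{\min}<\inf_{t\ge0}\Phi(t,y^*),\qquad\sup_{t\ge0}\Gamma(t)+\zeta_I(0)<P_{\max}.
\end{equation}
\end{theorem}

This is a special case of the tracking theorem. The controller has a gain $\alpha$ and parameters $\eta,T>0$, $L\ge1$. Write $\sat$ for the projection onto $[-\delta,\delta]$.
\begin{enumerate}
\item \emph{Tracking.} Apply $P=P_1+\alpha\ln(y/y_d)$ until the first time $t_1\ge0$ at which $\alpha|\ln(y/y_d)|\ge\delta$. If there is no such time, this phase never ends.
\item \emph{Suppression.} Apply $P=P_{\max}$ until the first time $t_2\ge t_1+3A$ such that $y\le\eta y_d$ on $[t_2-2A,t_2]$.
\item \emph{Alignment.} Apply $P=P_0$ until $t_3=t_2+T$.
\item \emph{Return.} Put $\theta_0=\min\{1,y(t_3)/y_d(t_3)\}$, and for $t\ge t_3$ apply
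\[
P=P[\hat y]+\sat\Bigl(\alpha\ln\frac y{\hat y}\Bigr),\qquad\hat y(t)=y_d(t)\min\bigl\{1,\theta_0e^{(t-t_3)_+/L}\bigr\}.
\]
\end{enumerate}

\begin{theorem}\label{track}
Assume {\rm(H1)--(H3)}. Let $y_d$ be a reference, and assume {\rm(A1)} and {\rm(A2)}. There are $\sigma,\alpha_0>0$ such that, for every $\alpha\ge\alpha_0$, one can choose $\eta,T,L$ and $\kappa\in\mathcal K_\infty$ with the following property. For every initial state, the closed loop has a unique global solution, the control is admissible, and for all $t\ge0$
\begin{equation}\label{main}
\max\Bigl\{\Bigl\|\ln\frac{I(\cdot,t)}{I_d(\cdot,t)}\Bigr\|_\infty,\ \Bigl\|\ln\frac{F(\cdot,t)}{F_d(\cdot,t)}\Bigr\|_\infty,\ \Bigl\|\ln\frac{M(\cdot,t)}{M_d(\cdot,t)}\Bigr\|_\infty\Bigr\}\le e^{-\sigma t}\,\kappa\bigl(d(x(0),x^1(0))\bigr).
\end{equation}
In particular, $|\ln(y/y_d)|$ satisfies the same bound.
\end{theorem}

The next result shows that the target is forced, and gives a converse.

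\begin{theorem}\label{nec}
Assume {\rm(H1)--(H3)}. Let $y_d$ be a reference and $\theta\in(0,1]$. If a solution, with any control, satisfies $y/(\theta y_d)\to1$ as $t\to\infty$, then $d(x(t),x^\theta(t))\to0$. If moreover its control is admissible and $\Gamma,\gamma,K,y_d$ have a common period, then $P_{\min}\le P_\theta(t)\le P_{\max}$ for all $t$.
\end{theorem}

\begin{remark}
For periodic data satisfying (A2) or $\beta(a,m)\le\beta(a,0)$, consider the problem of tracking $y_d$ and each of its reductions $\theta y_d$ from every state. Condition (A1) is sufficient for this, and the same condition with $\delta=0$ is necessary.

By \eqref{small}, $|P_\theta-P_1|\le C\sup y_d$. Hence (A1) holds whenever the feedforward input $P_1$ keeps a margin of a suitable multiple of $\sup y_d$ from both bounds. A margin proportional to the reference is also assumed in \cite[Theorem 4.4]{BS}, in addition to the cap on $y_d$.
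\end{remark}

\section{\bf Well-posedness}\label{s5}
\begin{proposition}\label{wp}
For every initial time $s$, state $x(s)$ and control $P$, system \eqref{model} has a unique solution on $[s,\infty)$. The same holds for a bounded feedback $P(t,y)$ that is measurable in $t$ and Lipschitz in $y$, locally uniformly in $t$. The emergence is locally Lipschitz and satisfies \eqref{out}. For every $R$ there is $C$, independent of $s$, such that $|P|\le R$ implies
\begin{align}
\sup x(t)&\le Ce^{C(t-s)}\sup x(s),\label{up}\\
\inf x(t)&\ge C^{-1}\inf x(s)\qquad\text{if }\sup x(s)\le R\text{ and }t-s\le R.\label{low}
\end{align}
\end{proposition}
\begin{proof}
The quantities $y,b,p,u_j$ are Lipschitz functions of $x$ on bounded subsets of the positive cone of $L^1(0,A)^3$. For small $h$, the right-hand side of \eqref{char} is therefore a contraction on the nonnegative part of a large ball of $C([s,s+h];L^1(0,A)^3)$. This gives local existence and uniqueness, with $y,b,p$ continuous. Since $u_j\ge-C$, $Z\ge0$ and $y+b\le C\|x\|_{L^1}$, Gronwall's lemma gives $\|x(t)\|_{L^1}\le e^{C(t-s)}\|x(s)\|_{L^1}$. Global existence follows, and \eqref{char} gives \eqref{up}.

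Under the conditions of \eqref{low}, $u_j$ and $m$ are bounded. By (H3) and compactness, there is $h>0$ such that $\int_h^Ak$ and $\int_h^A\beta(a,m)\pi_F\,da$ are bounded away from zero for these values of $m$. For $t\in[t_0,t_0+h]$ and $a\ge h$, we have $x_j(a,t)\ge C^{-1}\inf x(t_0)$. Hence $y(t),b(t)\ge C^{-1}\inf x(t_0)$, and then $\inf x(t)\ge C^{-1}\inf x(t_0)$. Finitely many such steps give \eqref{low}.

Finally, for each birth time $\tau$, the function $t\mapsto x_I(t-\tau,t)$ is Lipschitz and $t\mapsto k(t-\tau)$ has bounded variation. Applying the product rule and integrating in $\tau$, we obtain
\[
y(t'')-y(t')=\int_{t'}^{t''}\Bigl(\int_{[0,A]}x_I\,dk-\int_0^Ak\,(u_I+\chi)\,x_I\,da\Bigr)dt,
\]
which is \eqref{out}.
\end{proof}

\section{\bf Proof of the main results}\label{s6}
Take $R_1,\varepsilon_1$ from Proposition \ref{lift} for the class $\Rc(Y,\Lambda+1)$. Choose $R\ge R_1$ and $T_0$ such that the following holds for every $\bar y$ covered by that proposition and every solution with $|\ln(y/\bar y)|\le1$ on $[s,s']$.
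\begin{itemize}
\item[(R1)] The solution is $R$-regular on $[s+T_0,s']$.
\item[(R2)] If the control is admissible and $d(x(s),x[\bar y](s))\le1$, the solution is $R$-regular on $[s,s']$.
\end{itemize}
Lemma \ref{reg} gives (R1). In the situation of (R2), the bounds \eqref{up} and \eqref{low} give $x_j(a,t)\asymp\bar y(s)$ up to time $s+T_0$, so it suffices to enlarge $R$.

We set $\varepsilon_*=\min\{\varepsilon_1,\varepsilon(R)/3\}$. Then the size condition of Proposition \ref{fade} holds whenever $\bar y\le y_d$ and $|\ln(y/\bar y)|\le1$. Let $C_1\ge1$ and $\sigma$ be the constants of \eqref{fm} for this $R$, with $\sigma$ decreased so that \eqref{lip} also holds.

\subsection{Proof of Theorem \ref{track}}
Put
\[
\alpha_0=\max\{\delta,\ \sigma+2C_1^2\},\qquad\delta_0=\frac{\delta}{8C_1\alpha}\quad(\alpha\ge\alpha_0).
\]
The first lemma shows that the logarithmic feedback either saturates within a fixed time or converges.

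\begin{lemma}\label{gain}
Let $\bar y\in\Rc(Y,\Lambda+1)$, with $\bar y\le y_d$ and $P_{\min}+\delta\le P[\bar y]\le P_{\max}-\delta$ on $[s,\infty)$. Apply $P=P[\bar y]+\sat(\alpha z)$ from time $s$, where $z=\ln(y/\bar y)$. Put $d(t)=d(x(t),x[\bar y](t))$ and $s'=\inf\{t\ge s:\alpha|z(t)|\ge\delta\}$.

{\rm(a)} If $d(s)\le\delta_0$, then $s'=\infty$ and $d(t)\le4C_1e^{-\sigma(t-s)}d(s)$ for $t\ge s$.

{\rm(b)} There is $T_1$, independent of $x(s)$, such that $s'>s+T_1$ implies $d(s+T_1)\le\delta_0$.
\end{lemma}
\begin{proof}
On $[s,s')$ we have $|z|\le1$, and \eqref{out} gives
\[
z'=-\alpha z+D(t,x)-D(t,x[\bar y]).
\]
Suppose that $x$ is $R$-regular on $[s_0,s')$, and take the brackets $[\,\cdot\,]_t$ from time $s_0$. Variation of constants and \eqref{fm} give
\[
[z]_t\le e^{-\sigma(t-s_0)}d(s_0)+\frac{C_1}{\alpha-\sigma}[d]_t,\qquad\text{hence}\qquad[d]_t\le2C_1e^{-\sigma(t-s_0)}d(s_0)+\tfrac12[d]_t.
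\]
Thus $d(t)\le4C_1e^{-\sigma(t-s_0)}d(s_0)$ on $[s_0,s')$.

In case (a), (R2) allows $s_0=s$. Then $\alpha|z|\le4C_1\alpha\delta_0=\delta/2$ on $[s,s')$, so $s'=\infty$ by continuity of $z$. In case (b), (R1) allows $s_0=s+T_0$, and $d(s_0)\le2R+1$. We may take $T_1=T_0+\sigma^{-1}\ln\bigl(4C_1(2R+1)/\delta_0\bigr)$.
\end{proof}

We record two facts for the suppression phase. First, for an admissible control, \eqref{char} gives
\begin{equation}\label{win}
\sup x(t)\le C\sup_{[t-2A,t]}y,\qquad t>s+2A.
\end{equation}
Second, suppose that a continuous function $S\ge0$ satisfies
\begin{equation}\label{geo}
S(t)\le\vartheta\sup_{[t-2A,t]}S\qquad(t\ge t_0),\qquad\vartheta<1.
\end{equation}
Then its maximum on each interval $[t_0+2nA,t_0+2(n+1)A]$, $n\ge0$, is at most $\vartheta$ times its maximum on the preceding one.

\begin{lemma}\label{knock}
Under {\rm(A1)} and {\rm(A2)}, $y/y_d\to0$ uniformly over each family of solutions considered in {\rm(A2)}. Moreover, {\rm(A2)} holds if {\rm(A1)} holds and $\beta(a,m)\le\beta(a,0)$. It also holds if
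\begin{equation}\label{elim}
r\int_0^A\sup_m\beta(a,m)\,\pi_F\,da\int_0^Ak\,e^{(\sup\Gamma-P_{\max})a}da<1.
\end{equation}
\end{lemma}
\begin{proof}
Let $S=y/y_d$, and let $b^0$ be the egg flux of $x^0$. For $t>s+A$ we have $x_F(a,t)\le ry(t-a)=S(t-a)x_F^0(a,t)$. Since $\beta(a,m)\le\beta(a,0)+Cm$ and $x^0$ is regular,
\[
b(t)\le(1+Cm(t))\,b^0(t)\sup_{[t-A,t]}S.
\]
By (A1), $u_I\ge P_0-\Gamma+2\delta$, so $x_I(a,t)\le e^{-2\delta a}x_I^0(a,t)\,(b/b^0)(t-a)$. We integrate against $k/y_d(t)$ and use $\int kx_I^0=y_d$ and $x^0_I\ge e^{-R_1}y_d$. For $t>s+2A$ this gives
\[
S(t)\le\vartheta_0\Bigl(1+C\sup_{[t-A,t]}m\Bigr)\sup_{[t-2A,t]}S,\qquad\vartheta_0=1-e^{-R_1}\int_0^Ak\,(1-e^{-2\delta a})\,da<1.
\]
Under (A2), $m\to0$ uniformly, so \eqref{geo} holds from a uniform time $t_0$. By \eqref{up}, $S$ is uniformly bounded up to that time. Hence $S\to0$ uniformly.

If $\beta(a,m)\le\beta(a,0)$, the factor containing $m$ can be omitted. Then $S\to0$ uniformly without (A2), and \eqref{win} yields (A2). Under \eqref{elim}, formula \eqref{char} shows that $y$ itself satisfies \eqref{geo}, with $\vartheta$ the left-hand side of \eqref{elim}. Again \eqref{win} yields (A2).
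\end{proof}

By \eqref{win}, the suppression phase ends with $\sup x(t_2)\le C_2\eta\,y_d(t_2)$ for a fixed constant $C_2$. The next phase erases the age profile, in a time that does not depend on it.

\begin{lemma}\label{align}
There are $T,\eta>0$ with the following property. If $s\ge0$, $\sup x(s)\le C_2\eta\,y_d(s)$ and $P=P_0$ on $[s,s+T]$, then $\theta_0:=(y/y_d)(s+T)\le1$ and $d\bigl(x(s+T),x^{\theta_0}(s+T)\bigr)\le\delta_0$.
\end{lemma}
\begin{proof}
Let $\omega$ be the supremum of $\sup x(t)/y_d(t)$ over $[s,s+T]$. By \eqref{up}, $\omega\le C\eta e^{CT}$. We assume $\omega\le\omega_0$, where $\omega_0\le1$ is a small fixed constant. All constants below are independent of $s,T,\eta$ and $x(s)$.

The quantities $p,N_F,N_M,m,Z$ are $O(\omega)$. Hence $\beta(a,m(t))\ge\beta_-(a):=(\beta(a,0)-C\omega_0)_+$, and we fix $\omega_0$ so that $\int\beta_->0$. The rates $u_j$ are bounded. Using \eqref{char} twice, we obtain for $t>s+2A$
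\[
C^{-1}\bigl(k*(\beta_-\pi_F)*y\bigr)(t)\le y(t)\le C\int_{t-2A}^ty.
\]
By Lemma \ref{ren}(a) with $B=2A$, $\osc_t\ln y\le C$ after a fixed time. By Lemma \ref{reg}, there are then fixed $R'$ and $T'>A$ such that $x(t)$ is also $R'$-regular for $t\ge s+T'$.

Put $z=\ln(y/y_d)$ and $\varphi_j=\ln(x_j/x_j^0)$. Both solutions have the control $P_0$. For $t\ge s+T'$, \eqref{char} and \eqref{log} give
\begin{equation}\label{four}
\begin{aligned}
\varphi_j(a,t)&=z(t-a)+O(\omega)\quad(j=F,M),&\varphi_I(0,t)&=\int q_F(t,a)\varphi_F(a,t)\,da+O(\omega),\\
\varphi_I(a,t)&=\varphi_I(0,t-a)+O(\omega),&z(t)&=\int q_I(t,a)\varphi_I(a,t)\,da,
\end{aligned}
\end{equation}
with probability densities $q_F\asymp\beta(\cdot,0)\pi_F$ and $q_I\asymp k$. Consequently, for $t\ge s+T'+2A$, the function $z$ satisfies \eqref{r1} with $B=2A$, $h=O(\omega)$ and
\[
q(t,a)=\int q_I(t,a')\,q_F(t-a',a-a')\,da'\asymp\bigl(k*(\beta(\cdot,0)\pi_F)\bigr)(a).
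\]
Its oscillation at time $s+T'+2A$ is at most $C$. For $T\ge T'+2A$, Lemma \ref{ren}(b) gives $\osc_{s+T}z\le C(e^{-\sigma'T}+\omega)$ with a fixed $\sigma'>0$. By \eqref{four}, every $\varphi_j(a,s+T)$ lies within $C(e^{-\sigma'T}+\omega)$ of $z(s+T)=\ln\theta_0$. Since $\theta_0\le C\omega$, we have $\theta_0\le1$ for small $\omega$, and \eqref{small} yields
\[
d\bigl(x(s+T),x^{\theta_0}(s+T)\bigr)\le C(e^{-\sigma'T}+\omega).
\]
It remains to choose first $T$ large and then $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{track}]
Take $T,\eta$ from Lemma \ref{align}. For any $t_3\ge0$ and $\theta_0\in(0,1]$, we have $\hat y\in\Rc(Y,\Lambda+1)$ and $\hat y\le y_d$. Fix $t\ge t_3$ and let $\theta=\hat y(t)/y_d(t)$. Then $|\ln(\hat y(\tau)/(\theta y_d(\tau)))|\le(t-\tau)/L$ for $\tau\le t$. By \eqref{lip}, \eqref{fm} and \eqref{ff},
\[
|P[\hat y](t)-P_\theta(t)|\le C/L.
\]
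Choose $L\ge1$ with $C/L\le\delta$. By (A1), $P[\hat y]$ takes its values in $[P_{\min}+\delta,P_{\max}-\delta]$. The control is therefore admissible in all four phases, and Proposition \ref{wp} gives a unique global solution.

Let $d(t)=d(x(t),x^1(t))$ and suppose $d(0)\le\xi$. We write $C_\xi$ for constants that depend on the initial state only through $\xi$. By \eqref{up} and \eqref{low}, $d\le C_\xi$ on each fixed bounded time interval. There are two cases.

If $t_1>T_1$, Lemma \ref{gain}(b) gives $d(T_1)\le\delta_0$. By Lemma \ref{gain}(a), $t_1=\infty$ and $d(t)\le C_\xi e^{-\sigma t}$.

If $t_1\le T_1$, Lemma \ref{knock} gives $t_3\le C_\xi$. Then $\ln(1/\theta_0)\le C_\xi$ by \eqref{low}, and $\hat y=y_d$ after the time $t_4=t_3+L\ln(1/\theta_0)\le C_\xi$. Since $\hat y=\theta_0y_d$ up to time $t_3$, \eqref{lip} shows that $x[\hat y](t_3)=x^{\theta_0}(t_3)$. Lemmas \ref{align} and \ref{gain}(a), together with \eqref{lip}, give for $t\ge t_3$
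\[
d(t)\le d\bigl(x(t),x[\hat y](t)\bigr)+d\bigl(x[\hat y](t),x^1(t)\bigr)\le4C_1\delta_0e^{-\sigma(t-t_3)}+C\ln(1/\theta_0)e^{-\sigma(t-t_4)}\le C_\xi e^{-\sigma t}.
\]

Thus $H(\xi)=\sup\{e^{\sigma t}d(t):t\ge0,\ d(0)\le\xi\}$ is finite and nondecreasing. By Lemma \ref{gain}(a), $H(\xi)\le4C_1\xi$ for $\xi\le\delta_0$. The function $\kappa(\xi)=\xi+\int_1^2H(\tau\xi)\,d\tau$ belongs to $\mathcal K_\infty$ and dominates $H$. This proves \eqref{main}.
\end{proof}

\subsection{Proof of Theorems \ref{stab} and \ref{nec}}
\begin{proof}[Proof of Theorem \ref{stab}]
Take $Y=y^*$ and $y_d\equiv y^*$. By uniqueness in Proposition \ref{lift}, $x^\theta$ is the steady state of level $\theta y^*$, and $P_\theta=\Phi(\cdot,\theta y^*)$. So (A1) holds and Theorem \ref{track} applies.

Now let $\beta=\beta(a)$ be nonincreasing and $\nu$ nondecreasing. By \eqref{steady}, $\zeta_F$ is nondecreasing in $y$, so $\rho$ and $\zeta_I$ are nonincreasing. The number of females is increasing in $y$, since it equals $\zeta_F/\gamma$ if $\gamma>0$ and $ry\int\pi_F$ if $\gamma=0$. The egg flux $y\rho$ is this number times the mean of $\beta$ for the weight $\pi_Fe^{-\zeta_Fa}$. The derivative of that mean in $\zeta_F$ is minus the covariance of $\beta(a)$ and $a$, hence nonnegative. Thus $y\rho$ and $n$ are nondecreasing, and $\Phi$ is nonincreasing in $y$. The condition on $\Phi$ is therefore \eqref{expl}, and (A2) follows from Lemma \ref{knock}.
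\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Let $z=\ln(y/(\theta y_d))$, so that $z\to0$. By (R1), the solution is eventually $R$-regular, and \eqref{fm} gives $d(x(t),x^\theta(t))\to0$. By \eqref{out},
\[
P-P_\theta=-z'+D(t,x)-D(t,x^\theta).
\]
Hence $\int_t^{t+h}(P-P_\theta)\to0$ as $t\to\infty$, for each $h>0$. For periodic data, $P_\theta$ is periodic by uniqueness in Proposition \ref{lift}. If $P$ is admissible, the mean of $P_\theta$ over every interval therefore lies in $[P_{\min},P_{\max}]$. Since $P_\theta$ is continuous, so do its values.
\end{proof}

\subsection*{\bf Discussion on the control strategy}
The first phase is the law of \cite{BS} with a corrected feedforward term. Initial errors below $\delta_0$ never trigger the other phases. Otherwise the controller may pass through low densities, where the dynamics are almost linear and forget the age profile. If $P_{\min}>0$, the control is positive for every initial state. The model must be known, since the feedforward inputs are computed from it as in the proof of Proposition \ref{lift}.

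\section{\bf Examples}\label{s7}
\begin{example}[The target of \cite{BS} is in general unreachable]\label{ex1}
Take constant coefficients with $\gamma>0$, $\nu=\chi=0$ and $\beta=\beta(a)$. Let $I^*$ be the aquatic density of the steady state of level $y^*$, and let $P_{\min}<\Gamma+\zeta_I(y^*)<P_{\max}$. Every small constant $y_d\ne y^*$ satisfies the conditions that \cite[Theorem 4.4]{BS} imposes on the reference and on its feedforward term. The conclusion there implies $\|\ln(y^*I/(y_dI^*))\|_\infty\to0$.

Suppose that some control achieves this. Then $y\to y_d$, and by Theorem \ref{nec} the solution converges to the steady state of level $y_d$. Comparing the two limits at $a=0$ gives $\rho(y_d)=\rho(y^*)$. But by \eqref{steady}, $\zeta_F$ is strictly increasing in $y$, so $\rho$ is strictly decreasing. This is a contradiction.
\end{example}

\begin{example}[The control range and the gain]\label{ex2}
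Let $\gamma=\nu=\chi=0$, $\lambda=1$, and let $\Gamma$ be constant. Given a bounded, Lipschitz, nondecreasing function $\Psi$ on $[0,\infty)$, define $\beta=\beta(m)$ by
\[
r\,\beta\Bigl(r_My\int_0^A\pi_M\Bigr)\int_0^A\pi_F\,da\int_0^Ak\,e^{(\Gamma-\Psi(y))a}da=1.
\]
Then (H3) holds and $\Phi(t,y)=\Psi(y)$. If $P_{\min}<\Psi(0)$ and $\sup\Psi<P_{\max}$, then \eqref{elim} holds and Theorem \ref{stab} applies at every level $y^*$.

Since $\beta$ is nondecreasing, the Picard iterates of \eqref{char} preserve order. Solutions therefore increase with the initial state and decrease with $P$. If $\Psi(0)<P_{\min}$, choose $y_1\in(0,y^*)$ with $\Psi(y_1)\le P_{\min}$. Starting from the steady state of level $y_1$, every admissible control gives $y\le y_1$. If $\sup\Psi>P_{\max}$, choose $y_2>y^*$ with $\Psi(y_2)\ge P_{\max}$. Starting from level $y_2$, every admissible control gives $y\ge y_2$.

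In this class, Theorem \ref{stab} is thus sharp for each single target, up to the cases of equality. In particular, (A1) cannot be required only for $\theta=1$, and (A2) cannot be omitted. Finally, if $\Psi(y)=\Psi(y^*)+\alpha\ln(y/y^*)$ near $y^*$, the first phase with gain $\alpha$ has a continuum of steady states. So the gain cannot be arbitrary.
\end{example}

\begin{example}[The size condition]\label{ex3}
Let $\gamma=\nu=0$, let $P=\Gamma$ be constant, and let $w=\mathbf 1_{[A/2,A]}$. Take $\beta$ constant, with $r\beta e^{-A/4}\int\pi_F\int k=1$. Put $\chi_1=\mathbf 1_{(0,A/4)}$, $\chi_2=\mathbf 1_{(A/4,A/2)}$ and $x_I^{(i)}=\exp(-\int_0^a\chi_i)$. The totals $p_i=\int\pi_Ix_I^{(i)}$ satisfy $0<p_1<p_2$. Piecewise linear interpolation in $p$ gives $\chi$ satisfying (H2), with $\chi(\cdot,p_i)=\chi_i$.

We obtain two distinct steady states with the same emergence $e^{-A/4}\int k$ and the same control. A controller that measures only $y$ and keeps the first at rest also keeps the second at rest. Whatever the control range, it cannot satisfy \eqref{main} for either of them. So \eqref{size} cannot be dropped when $\chi\ne0$.
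\end{example}

\begin{example}[Fertility at low male density]
Suppose that $\beta(\cdot,0)=0$, contrary to (H3). Then $\beta\le Cm$, and \eqref{char} gives $y(t)\le C(\sup_{[t-2A,t]}y)^2$ for $t>2A$ under every admissible control. For small initial states, $y$ decays faster than any exponential. No reference can then be tracked globally.
\end{example}

\section{\bf Conclusion and outlook}\label{s8}
Under (H1)--(H3) and \eqref{size}, a prescribed emergence determines the age distributions of all three compartments. When (A1) and (A2) also hold, a bounded aquatic control that measures only the emergence drives every state to this trajectory at an exponential rate.

Several questions remain. Outside the class of Example \ref{ex2}, the necessity of (A1) concerns the family $\theta y_d$, and we have no exact criterion for a single reference. We do not know whether a continuous feedback can replace the switching law under the same assumptions. Our constants are not optimized, and we have not studied robustness to model errors or run simulations.

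\appendix
\section{\bf Proof of Lemma \ref{ren}}\label{app}
The function $g*g$ is continuous and positive on some interval $(a_1,a_2)$. Hence the convolution power $g^{*2i}$ is continuous and positive on $(ia_1,ia_2)$. We can therefore choose $n$, $a_0$ and $c_0\in(0,1/B)$ with $g^{*n}\ge c_0$ on $[a_0,a_0+2B]\subset[0,nB]$. Put $T=(n+1)B$ and $J_t=[t-a_0-2B,\,t-a_0-B]$.

Let $V\ge0$ be bounded and measurable on $[s-B,s']$, with $V\ge g*V$ on $[s,s']$. Iteration gives $V\ge g^{*n}*V$ on $[s+nB,s']$. For $\tau\in[t-B,t]$, the interval $\tau-[a_0,a_0+2B]$ contains $J_t$. Thus
\begin{equation}\label{doeb}
\inf_{[t-B,t]}V\ge c_0\int_{J_t}V,\qquad t\in[s+T,s'].
\end{equation}

(a) The right endpoint $t'$ of $J_t$ satisfies $s\le t'\le t-B$. For $\tau\in[t',t]$ we have $V(\tau)\le Q\int_{J_t}V+Q\int_{t'}^\tau V$. Gronwall's lemma gives $V(\tau)\le Qe^{QT}\int_{J_t}V$, and \eqref{doeb} concludes.

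(b) Fix $t_0\ge s$ and write $v=v_1+v_2$ after $t_0$. Here $v_1$ solves the same equation with $h=0$ and has the history of $v$ on $[t_0-B,t_0]$. By Gronwall's lemma, $|v_2(t)|\le C\sup_{[t_0,t]}|h|$ for $t\le t_0+T$.

Let $v_-$ and $v_+$ be the infimum and supremum of the history. Both homogeneous equations preserve constants. They also preserve positivity, being Volterra equations with nonnegative kernels, after multiplication by an integrating factor in the case of \eqref{r2}. Hence $v_1-v_-$ and $v_+-v_1$ are nonnegative solutions.

For \eqref{r1}, we apply \eqref{doeb} to these two functions and add the results:
\[
\osc_{t_0+T}v_1\le(1-c_0B)(v_+-v_-).
\]
For \eqref{r2}, a nonnegative solution $V$ satisfies $V'\ge-QBV$, so $V\ge e^{-QBT}V(t_0)$ on $[t_0,t_0+T]$. Adding as before gives
\[
\osc_{t_0+T}v_1\le(1-e^{-QBT})(v_+-v_-).
\]
In both cases there is a fixed $\vartheta<1$ such that, for times in $[s,s']$,
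\[
\osc_{t_0+T}v\le\vartheta\osc_{t_0}v+C\sup_{[t_0,t_0+T]}|h|,\qquad\osc_tv\le\osc_{t_0}v+C\sup_{[t_0,t]}|h|\quad(t_0\le t\le t_0+T).
\]
Iterating from $t_0=s$, with $\sigma>0$ chosen so that $\vartheta e^{\sigma T}<1$, proves (b). \qed

\begin{thebibliography}{99}
\bibitem{BCG} V. Bansaye, B. Cloez and P. Gabriel, Ergodic behavior of non-conservative semigroups via generalized Doeblin's conditions, \emph{Acta Appl. Math.} 166 (2020), 29--72.
\bibitem{BS} M. Bargo and Y. Simporé, Global stabilization and emergence tracking via aquatic control in an age-structured mosquito model, arXiv:2511.12289 (2025).
\bibitem{BS2} M. Bargo and Y. Simporé, Stabilization by harvesting in age-structured trophic networks, arXiv:2509.02704 (2025).
\bibitem{BI} S. Busenberg and M. Iannelli, Separable models in age-dependent population dynamics, \emph{J. Math. Biol.} 22 (1985), 145--173.
\bibitem{ByI} C. I. Byrnes and A. Isidori, Asymptotic stabilization of minimum phase nonlinear systems, \emph{IEEE Trans. Automat. Control} 36 (1991), 1122--1137.
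\bibitem{CT} J.-M. Coron and E. Trélat, Global steady-state controllability of one-dimensional semilinear heat equations, \emph{SIAM J. Control Optim.} 43 (2004), 549--569.
\bibitem{In} H. Inaba, Weak ergodicity of population evolution processes, \emph{Math. Biosci.} 96 (1989), 195--219.
\bibitem{KK} I. Karafyllis and M. Krstic, Stability of integral delay equations and stabilization of age-structured models, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 1667--1714.
\bibitem{KTK} I. Karafyllis, D. Theodosis and M. Krstic, Global stability analysis of the age-structured chemostat with substrate dynamics, arXiv:2603.25276 (2026).
\bibitem{KS} A.-C. Kurth and O. Sawodny, Control of age-structured population dynamics with intraspecific competition in context of bioreactors, \emph{Automatica} 152 (2023), 110944.
\bibitem{KSS} A.-C. Kurth, K. Schmidt and O. Sawodny, Tracking-control for age-structured population dynamics with self-competition governed by integro-PDEs, \emph{Automatica} 133 (2021), 109850.
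\bibitem{Pr} C. Prieur, Uniting local and global controllers with robustness to vanishing noise, \emph{Math. Control Signals Systems} 14 (2001), 143--172.
\bibitem{SKK} K. Schmidt, I. Karafyllis and M. Krstic, Yield trajectory tracking for hyperbolic age-structured population systems, \emph{Automatica} 90 (2018), 138--146.
\bibitem{V1} C. Veil, M. Krstic, I. Karafyllis, M. Diagne and O. Sawodny, Stabilization of predator-prey age-structured hyperbolic PDE when harvesting both species is inevitable, arXiv:2410.06823 (2024).
\bibitem{V2} C. Veil, M. Krstic, P. McNamee and O. Sawodny, Stabilization of age-structured competing populations, arXiv:2507.23013 (2025).
\end{thebibliography}
\end{document}
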